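# NODAL SETS OF OPTIMAL STATES IN BANG-BANG BILINEAR CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking problems without control cost in which the control is the Robin coefficient of a semilinear elliptic equation in dimension two or three. The switching function is the product of state and adjoint state, and it is usually assumed to be nondegenerate. We prove that a weighted nondegeneracy estimate for the state is a *necessary* optimality condition, unless the control equals one of its bounds on each nodal domain of the state. Outside this case and for smooth data, the state changes sign only at simple zeros wherever the adjoint state does not vanish. If the data are smooth and the adjoint state has a nonempty regular nodal set transversal to that of the state, we obtain explicit second-order conditions without gap. The sufficient condition yields convergence rates for the Tikhonov regularization. In dimension three, the two nodal sets cross for a nonempty open set of data. There the standard structural assumption and quadratic growth in $L^1$ both fail, and the regularization error of the controls is asymptotic to an explicit multiple of $\gamma|\log\gamma|$.

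**AMS subject classifications.** 49K20, 49K30, 35J61, 35R35

**Key words.** bilinear control, bang-bang control, structural assumption, switching set, second-order conditions, Tikhonov regularization

## 1. Introduction

We study the problem

$$(\mathrm P_\gamma)\qquad \min_{\alpha\le u\le\beta}J_\gamma(u)=\frac12\|y_u-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Gamma)}^2,\tag{1.1}$$

with $0<\alpha<\beta<\infty$ and $\gamma\ge0$. The state $y_u$ is determined by

$$Ay+a(x,y)=0\ \text{ in }\Omega,\qquad \partial_{\nu_A}y+uy=g\ \text{ on }\Gamma,\tag{1.2}$$

where $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ and $\partial_{\nu_A}$ is the conormal derivative. Our subject is $(\mathrm P_0)$ and its regularization by $(\mathrm P_\gamma)$.

Let $\bar u$ be a local solution of $(\mathrm P_0)$ with state $\bar y$ and adjoint state $\bar\varphi$. Then $\bar u=\alpha$ where $\bar y\bar\varphi<0$, and $\bar u=\beta$ where $\bar y\bar\varphi>0$. So the control can switch on either of the nodal sets

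$$Z=\{x\in\Gamma:\bar y(x)=0\},\qquad \Sigma=\{x\in\Gamma:\bar\varphi(x)=0\}.$$

Switching on $Z$ has no counterpart for controls that enter the equation additively.

Casas and Wachsmuth [1] proposed a sufficient second-order condition for $(\mathrm P_0)$ and derived from it quadratic growth with respect to the state. In [1, Remark 6.4] they asked for convergence rates of the regularized controls under the structural assumption

$$|\{x\in\Gamma:|\bar y\bar\varphi|\le\varepsilon\}|\le C\varepsilon^\sigma\qquad\forall\varepsilon>0.\tag{1.3}$$

This assumption comes from problems with additive control [2, 8, 16, 18]. With $\sigma=1$ it underlies the later theory of Casas, Wachsmuth and Wachsmuth [3] for bilinear problems, which gives quadratic growth in $L^1$. Conditions without gap were found for additive controls in [6, 17]. They use a second derivative that is defined on measures, which is not available for (1.2).

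We show that part of (1.3) is a consequence of optimality, whereas (1.3) with $\sigma=1$ fails for an open set of problems. The results are as follows.

1. Suppose that on some nodal domain of $\bar y|_\Gamma$ the local solution $\bar u$ is neither identically $\alpha$ nor identically $\beta$. Then $\int_{\{|\bar y|\le t\}}|\bar\varphi|\,dx\le Ct^\mu$ for some $\mu>0$ (Theorem 3.1). This holds for Lipschitz domains and measurable coefficients, and no second-order condition is assumed. For smooth data $\mu=1$.

2. Under the same hypothesis and for smooth data, $Z\setminus\Sigma$ consists of simple zeros and, if $n=3$, of isolated nondegenerate extrema (Theorem 4.1). Thus, off $\Sigma$, the switching curves of an optimal state cannot cross, form cusps or accumulate. For a stationary control, $Z$ can be any compact subset of $\Gamma\setminus\Sigma$.

3. Let the data be smooth, and let $\Sigma$ be nonempty, regular and transversal to $Z$. Then quadratic growth in the state is equivalent to the structure of $Z$ just described together with positivity of an explicit form (Theorem 5.2). Moreover, a stationary control has this structure if and only if it becomes globally optimal when the target is moved towards $\bar y$ (Theorem 5.3).

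4. In the setting of 3, quadratic growth in the state implies that the regularized states converge with order $\gamma$, and that
$$\|u_\gamma-\bar u\|_{L^1(\Gamma)}=(\beta^2-\alpha^2)\sum_{x\in Z\cap\Sigma}\frac{\gamma|\log\gamma|}{|\nabla\bar y(x)\wedge\nabla\bar\varphi(x)|}+O(\gamma|\log\gamma|^{1/2})$$
(Theorem 6.2). For $n=3$ there is a nonempty open set of data for which this applies to every global solution, with $Z\cap\Sigma\neq\emptyset$. Neither (1.3) with $\sigma=1$ nor quadratic growth in $L^1$ holds there (Theorem 6.4).

The condition on $\Sigma$ in 3 and 4 is an assumption. We do not claim that it is generic.

That minimality can exclude singular points of planar free boundaries is known from unstable obstacle problems [4, 14]. It was recently shown for a class of bilinear control problems by Ferreri, Mazari-Fouquer and Prunier [9]; see also [13] for qualitative results on optimal Robin coefficients. The mechanism here is different. Near $Z\setminus\Sigma$ the state solves a monotone problem, and the instability is triggered from a distant part of $\Gamma$ through Harnack's inequality.

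Our second-order form contains a positive term on $\Sigma$, of the type introduced in [6], and we follow that paper in passing to limits of control variations in the space of measures. It also contains a negative term on $Z$. Related terms occur in the control of nonsmooth equations [7, 15], under hypotheses on the level sets of the state. A sign condition for the adjoint state on such a level set appears in [5].

Section 2 collects assumptions and linear estimates. The necessary condition is proved in section 3, and the structure of $Z$ in section 4. Sections 5 and 6 treat second-order conditions and regularization. Section 7 transfers the results to distributed controls.

## 2. Assumptions and preliminary results

We always assume (A1), which is the setting of [1]. Assumption (A2) is used only where stated.

**(A1)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain. The matrix $\mathbf a=(a_{ij})$ is bounded, measurable and uniformly elliptic. The Carathéodory function $a$ is of class $C^2$ in $y$, with derivatives $a'\ge0$ and $a''$. For every $M$, both derivatives are bounded on $\Omega\times[-M,M]$, and $a''(x,\cdot)$ is continuous on $[-M,M]$ uniformly in $x$. Finally, $a(\cdot,0)\in L^{\bar p}(\Omega)$ with $\bar p>n/2$, $g\in L^{\bar q}(\Gamma)$ with $\bar q>n-1$, and $y_d\in L^2(\Omega)$.

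**(A2)** $\Gamma$ and $a_{ij}=a_{ji}$ are of class $C^\infty$, and $a$ is Lipschitz on bounded subsets of $\bar\Omega\times\mathbb R$. For some $p\in(n,\infty)$ and $\theta=1-n/p$, we have $y_d\in L^p(\Omega)$ and $g\in C^{1,\theta}(\Gamma)$.

We put $\mathbb K=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\}$ and $\lambda=\beta-\alpha$. Sets such as $\{|\bar y|\le t\}$ are subsets of $\Gamma$, and $|\cdot|$ denotes their surface measure. The adjoint state $\varphi_u$ solves

$$A^*\varphi+a'(x,y_u)\varphi=y_u-y_d\ \text{ in }\Omega,\qquad\partial_{\nu_{A^*}}\varphi+u\varphi=0\ \text{ on }\Gamma.$$

There is $\mu\in(0,1]$ such that $y_u$ and $\varphi_u$ are bounded in $H^1(\Omega)\cap C^{0,\mu}(\bar\Omega)$ uniformly for $u\in\mathbb K$. Both converge uniformly when the controls converge weakly; see [1, section 2].

We call $\bar u\in\mathbb K$ *stationary* if, with $\bar y=y_{\bar u}$ and $\bar\varphi=\varphi_{\bar u}$,

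$$\bar u=\alpha\ \text{ on }\{\bar y\bar\varphi<0\},\qquad\bar u=\beta\ \text{ on }\{\bar y\bar\varphi>0\}.\tag{2.1}$$

We choose a representative for which this holds everywhere. Every local solution of $(\mathrm P_0)$ in the sense of $L^\infty(\Gamma)$ is stationary.

Fix $c_1>0$ that bounds $a'$ on $\Omega\times[-M,M]$, where $M$ bounds all states. For $0\le c\le c_1$, $u\in\mathbb K$ and $f\in L^\infty(\Gamma)$, let $z=S_{c,u}f$ solve

$$Az+cz=0\ \text{ in }\Omega,\qquad\partial_{\nu_A}z+uz=f\ \text{ on }\Gamma.$$

Let $\omega_u$ solve $A\omega=1$ in $\Omega$ and $\partial_{\nu_A}\omega+u\omega=0$ on $\Gamma$.

**Lemma 2.1.** *There are $C,c_0>0$, independent of $c$, $u$ and $f$, such that $\omega_u\ge c_0$ and*

$$\|S_{c,u}f\|_{C(\bar\Omega)}\le\alpha^{-1}\|f\|_{L^\infty(\Gamma)},\qquad\|S_{c,u}f\|_{L^2(\Omega)}\le C\|f\|_{L^1(\Gamma)},\tag{2.2}$$

$$S_{c,u}f\ge c_0\|f\|_{L^1(\Gamma)}\ \text{ in }\bar\Omega\quad\text{if }f\ge0.\tag{2.3}$$

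*Proof.* The first estimate in (2.2) is the weak maximum principle. The second follows by transposition, since the adjoint problem maps $L^2(\Omega)$ boundedly into $C(\bar\Omega)$.

Let $0\le w\in H^1(\Omega)$ satisfy $Aw+c_1w\ge0$ and $\partial_{\nu_A}w+\beta w\ge0$ weakly. Choose a smooth vector field $V$ with $V\cdot\nu\ge\beta$ a.e. on $\Gamma$. For test functions $\zeta\ge0$ we have $\beta\int_\Gamma w\zeta\le\int_\Omega\operatorname{div}(Vw\zeta)$. Hence $w$ is a supersolution of a homogeneous conormal problem with bounded coefficients. After a bi-Lipschitz flattening and an even reflection, the weak Harnack inequality [10, Theorem 8.18] applies also at boundary points. A finite chain of neighborhoods gives $\int_\Omega w\le C\inf_\Omega w$.

In particular, the solution of $Aw+c_1w=1$, $\partial_{\nu_A}w+\beta w=0$ has a positive infimum. It lies below $\omega_u$ by comparison. Likewise, the solution $w^*$ of the same problem for $A^*$ has a positive infimum. For $f\ge0$ we conclude that

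$$C\inf S_{c,u}f\ge C\inf S_{c_1,\beta}f\ge\int_\Omega S_{c_1,\beta}f=\int_\Gamma fw^*\ge(\inf w^*)\|f\|_{L^1(\Gamma)}.\qquad\square$$

**Lemma 2.2.** *Let $\bar u,u\in\mathbb K$, $v=u-\bar u$ and $z=y_u-\bar y$. Put*

$$c_u=\int_0^1a'(x,\bar y+sz)\,ds,\qquad k_u=1-2\bar\varphi\int_0^1(1-s)a''(x,\bar y+sz)\,ds,\qquad S_u=S_{c_u,u}.$$

*Then $z=-S_u(v\bar y)$ and*

$$J_0(u)-J_0(\bar u)=-\int_\Gamma v\,y_u\,\bar\varphi\,dx+\frac12\int_\Omega k_uz^2\,dx.\tag{2.4}$$

*Proof.* Subtracting the state equations gives $Az+c_uz=0$ and $\partial_{\nu_A}z+uz=-v\bar y$. The boundary condition can also be written as $\partial_{\nu_A}z+\bar uz=-vy_u$. Testing this form with $\bar\varphi$, and the adjoint equation with $z$, we get

$$\int_\Omega(\bar y-y_d)z=-\int_\Gamma vy_u\bar\varphi-\int_\Omega\bar\varphi\,[a(x,y_u)-a(x,\bar y)-a'(x,\bar y)z].$$

Adding $\frac12\int_\Omega z^2$ proves (2.4). $\square$

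The functions $k_u$ are uniformly bounded. They converge uniformly to $\bar k=1-\bar\varphi a''(x,\bar y)$ as $u\to\bar u$ in $L^1(\Gamma)$.

A jump of $u$ in general destroys the Lipschitz continuity of $y_u$ and $\varphi_u$. The classical device of dividing by a positive solution restores it.

**Lemma 2.3.** *Assume (A2). The functions $\omega_u$, $u\in\mathbb K$, are bounded in $W^{1,p}(\Omega)\subset C^{0,\theta}(\bar\Omega)$. If $Aw=\phi\in L^p(\Omega)$ and $\partial_{\nu_A}w+uw=f\in C^{0,\theta}(\Gamma)$, then*

$$\|w/\omega_u\|_{C^{1,\theta}(\bar\Omega)}\le C\big(\|\phi\|_{L^p(\Omega)}+\|f\|_{C^{0,\theta}(\Gamma)}\big)$$

*with $C$ independent of $u$. If $u$ converges weakly and $\phi,f$ converge in these norms, then $\omega_u$ converges in $C(\bar\Omega)$ and $w/\omega_u$ in $C^1(\bar\Omega)$ to the corresponding functions of the limit problem.*

*Proof.* The conormal derivative of $\omega=\omega_u$ is uniformly bounded, so the first claim is the $W^{1,p}$ estimate for the Neumann problem. Test the equation of $w$ with $\omega\zeta$ and that of $\omega$ with $w\zeta$, and subtract. The control cancels:

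$$\int_\Omega\omega^2\,\mathbf a\nabla(w/\omega)\cdot\nabla\zeta=\int_\Omega(\omega\phi-w)\zeta+\int_\Gamma\omega f\zeta.$$

This conormal problem has uniformly elliptic $C^{0,\theta}$ coefficients, right-hand side in $L^p$ and boundary datum in $C^{0,\theta}$. The Schauder estimate for such problems [12, Chapter 5] gives the bound. The convergence follows from compactness and passage to the limit in the weak formulations. $\square$

Under (A2) we therefore write

$$\bar y=\omega Y,\qquad\bar\varphi=\omega\Phi,\qquad\omega=\omega_{\bar u}\ge c_0,\qquad Y,\Phi\in C^{1,\theta}(\bar\Omega).\tag{2.5}$$

At its zeros, $\bar y|_\Gamma$ is differentiable with tangential gradient $\nabla\bar y=\omega\nabla Y$. The same holds for $\bar\varphi$. Conversely, if $\zeta\in C^\infty(\bar\Omega)$ and $\partial_{\nu_A}\zeta=0$, then

$$A(\omega\zeta)=\zeta+\omega A\zeta-2\mathbf a\nabla\omega\cdot\nabla\zeta\in L^p(\Omega),\qquad\partial_{\nu_A}(\omega\zeta)+\bar u\,\omega\zeta=0.\tag{2.6}$$

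Every smooth function on $\Gamma$ is the trace of such a $\zeta$.

Still under (A2), we have $S_{c,u}f(x)=\int_\Gamma G_{c,u}(x,\xi)f(\xi)\,d\xi$ with the symmetric Green function $G_{c,u}$. By comparison, $0\le G_{c,u}\le\hat G:=G_{0,\alpha}$. Since $\hat G$ belongs to a smooth problem, it satisfies the classical estimates [11]

$$|\nabla_x^j\hat G(x,\xi)|\le C_j|x-\xi|^{2-n-j},\tag{2.7}$$

with $C(1+|\log|x-\xi||)$ on the right if $n=2$ and $j=0$.

Off the diagonal, $G_{c,u}$ solves the homogeneous problem in each variable. By the De Giorgi–Nash estimate these functions are locally equicontinuous there. Let $G_u$ be the kernel of $S_u$, and let $\bar G=G_{\bar u}$. If $u\to\bar u$ in $L^1(\Gamma)$, then $S_uf\to S_{\bar u}f$ for each $f$. The Arzelà–Ascoli theorem and (2.7) then give

$$G_u\to\bar G\ \text{ locally uniformly off the diagonal of }\bar\Omega\times\Gamma,\qquad\sup_{\xi\in\Gamma}\|G_u(\cdot,\xi)-\bar G(\cdot,\xi)\|_{L^2(\Omega)}\to0.\tag{2.8}$$

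## 3. A necessary optimality condition for the state

We use the following hypothesis, which allows singular arcs.

**(S)** There is a connected component $D$ of $\{\bar y\ne0\}$ on which neither $\bar u=\alpha$ a.e. nor $\bar u=\beta$ a.e.

**Theorem 3.1.** *Let $\bar u$ be a local solution of $(\mathrm P_0)$ in the sense of $L^\infty(\Gamma)$ that satisfies (S). Then*

$$\int_{\{|\bar y|\le t\}}|\bar\varphi|\,dx\le Ct^\mu\qquad\forall t>0.\tag{3.1}$$

*Under (A2), this holds with $\mu=1$.*

The idea is that a change of the control in $D$ can raise or lower the whole state by $t$ at a cost of order $t^{1+\mu}$. This fixes the sign of the new state on $\{|\bar y|\le t\}$. Adapting the control to that sign lowers the cost, and the gain cannot exceed what was paid. The first step is the following lemma.

**Lemma 3.2.** *Let $\bar u$ be stationary and satisfy (S). Let $\eta>0$ be sufficiently small and fix a sign $\pm$. There is $C$ such that, for every small $\delta>0$, some set $E\subset D$ satisfies*

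$$|E|=\delta,\qquad\bar u\pm\eta\chi_E\in\mathbb K,\qquad|\bar y|\ge C^{-1}\ \text{ and }\ |\bar\varphi|\le C\delta^\mu\ \text{ on }E.$$

*Under (A2), one can take $\mu=1$.*

*Proof.* We treat the minus sign; the other case is symmetric. For small $\eta$, the sets $P=\{x\in D:\bar u\ge\alpha+\eta\}$ and $P'=\{x\in D:\bar u<\beta\}$ have positive measure and cover $D$. By (2.1), $\bar y\bar\varphi\ge0$ on $P$ and $\bar y\bar\varphi\le0$ on $P'$.

The points of $D$ near which $P$ is a null set, and those near which $P'$ is a null set, form two disjoint, open, proper subsets of $D$. They cannot cover the connected set $D$. Hence some coordinate patch $B\Subset D$ meets both $P$ and $P'$ in positive measure. We identify $B$ with a ball in $\mathbb R^{n-1}$ by a bi-Lipschitz chart and put

$$E(e)=\{x\in P\cap B:x+e\in P'\cap B\},\qquad e\in\mathbb R^{n-1}.$$

By Fubini's theorem, $|E(e)|>0$ for some $e$.

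Let $k\in\mathbb N$ and $x\in E(e)$. If $j\in\{0,\dots,k-1\}$ is the largest index with $x+je/k\in P$, then $x+je/k\in E(e/k)$. So $k$ translates of $E(e/k)$ cover $E(e)$, and $|E(e/k)|\ge(Ck)^{-1}$.

For $x\in E(e/k)$ we have $\bar\varphi(x)\bar\varphi(x+e/k)\le0$, and therefore $|\bar\varphi(x)|\le Ck^{-\mu}$. Under (A2), the same argument applied to the Lipschitz function $\Phi$ gives $|\bar\varphi(x)|\le C/k$. It remains to take $k$ comparable to $1/\delta$ and a subset $E\subset E(e/k)$ of measure $\delta$. $\square$

*Proof of Theorem 3.1.* It suffices to consider small $t$. Let $F=\{|\bar y|\le t\}$ and $s\in\{-1,1\}$. Fix $\eta\le\lambda$, as in Lemma 3.2 and smaller than the radius of local optimality. Let $u^s=\beta$ where $s\bar\varphi>0$, and $u^s=\alpha$ elsewhere. Define

$$v_1=-s\eta\,(\operatorname{sgn}\bar y)\,\chi_E,\qquad v_2=\frac\eta\lambda(u^s-\bar u)\chi_F,\qquad u=\bar u+v_1+v_2.$$

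Here $E$ is given by Lemma 3.2 for the appropriate sign and $\delta=Mt$, with $M$ to be chosen. For small $t$ the sets $E$ and $F$ are disjoint. Thus $u\in\mathbb K$ and $\|u-\bar u\|_{L^\infty(\Gamma)}\le\eta$.

By Lemmas 2.1 and 2.2, the function $z=y_u-\bar y$ satisfies

$$sz=S_u(\eta|\bar y|\chi_E)-sS_u(v_2\bar y)\ge c_0C^{-1}\eta Mt-\alpha^{-1}\eta t\quad\text{in }\bar\Omega.$$

Fix $M$ so that the right-hand side is at least $2t$. Then $sy_u\ge t$ on $F$. Since $sv_2\bar\varphi\ge0$, we get $v_2y_u\bar\varphi\ge t|v_2\bar\varphi|$. Moreover, $\int_\Gamma|v_1y_u\bar\varphi|\le Ct^{1+\mu}$, and $\|z\|_{L^2(\Omega)}\le Ct$ by (2.2). Now (2.4) gives

$$0\le J_0(u)-J_0(\bar u)\le Ct^{1+\mu}+Ct^2-\frac{\eta t}\lambda\int_F|u^s-\bar u|\,|\bar\varphi|\,dx.$$

Add these inequalities for $s=1$ and $s=-1$. Since $|u^1-\bar u|+|u^{-1}-\bar u|=\lambda$ wherever $\bar\varphi\neq0$, we obtain (3.1). $\square$

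Up to a loss in the exponent, (1.3) is therefore a condition on the adjoint state alone.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, $\bar y\ne0$ and $\bar u\in\{\alpha,\beta\}$ a.e. on $\{\bar\varphi\neq0\}$. If $|\{|\bar\varphi|\le\varepsilon\}|\le C\varepsilon^\tau$ for some $\tau>0$ and all $\varepsilon>0$, then (1.3) holds with $\sigma=\tau\mu/(1+\tau+\mu)$.*

*Proof.* For the first claim let $t\to0$ in (3.1). For the second, distinguish $|\bar\varphi|\le\delta$ from $|\bar\varphi|>\delta$ to get

$$|\{|\bar y\bar\varphi|\le\varepsilon\}|\le C\delta^\tau+C\delta^{-1}(\varepsilon/\delta)^\mu,$$

and take $\delta=\varepsilon^{\mu/(1+\tau+\mu)}$. $\square$

**Remark 3.4.** Local optimality cannot be replaced by stationarity in Theorem 3.1, and (S) cannot be dropped.

Let $\Omega$ and $A$ be as in (A2). Take $Y,\Phi\in C^\infty(\bar\Omega)$ with vanishing conormal derivatives, such that $Y\ge0$ and $Y=1$ in a neighborhood in $\bar\Omega$ of $\{\Phi=0\}$. Let $\bar u=\beta$ on $\{\Phi>0\}$ and $\bar u=\alpha$ elsewhere. With $\omega=\omega_{\bar u}$, put

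$$a=-A(\omega Y),\qquad g=0,\qquad y_d=\omega Y-A(\omega\Phi).$$

Since $\omega$ is smooth away from $\{\Phi=0\}$, (2.6) shows that (A2) holds. The control $\bar u$ is stationary with $\bar y=\omega Y$ and $\bar\varphi=\omega\Phi$. Here $Z$ can be any compact subset of $\{\Phi\neq0\}$, and (S) holds if $\Phi|_\Gamma$ has a simple zero.

If instead $\Phi\equiv1$, then $y_d=\bar y-1$, and $y_u\ge\bar y$ for all $u\in\mathbb K$ by Lemma 2.2. So $\bar u\equiv\beta$ is a global solution with an arbitrary compact nodal set $Z$.

## 4. Structure of the nodal set of the state

In sections 4–6 we assume (A2). A point $x_0\in Z$ is called *simple* if $\nabla\bar y(x_0)\neq0$. It is called *elliptic* if $n=3$ and, in normal coordinates of $\Gamma$ centered at $x_0$,

$$\bar y(x)=\tfrac12Hx\cdot x+O(|x|^{2+\theta})\tag{4.1}$$

with a definite matrix $H=H_{x_0}$. Near a simple zero, $Z$ is a point ($n=2$) or a $C^{1,\theta}$ curve ($n=3$), by (2.5). An elliptic zero is isolated in $Z$, and $\bar y$ does not change sign there.

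**Theorem 4.1.** *Assume (A2). Let $\bar u$ be a local solution of $(\mathrm P_0)$ in the sense of $L^\infty(\Gamma)$ that satisfies (S). Then every point of $Z\setminus\Sigma$ is simple or elliptic. Consequently, in $\Gamma\setminus\Sigma$ the control jumps between $\alpha$ and $\beta$ across a relatively closed embedded $C^{1,\theta}$ submanifold of dimension $n-2$, and it is a.e. locally constant elsewhere in $\Gamma\setminus\Sigma$.*

This follows from (2.1), Theorem 3.1 and the next lemma.

**Lemma 4.2.** *Let $x_0\in Z$ have a neighborhood $U$ with $|U\cap\{|\bar y|\le t\}|\le Ct$ for all $t>0$. Then $x_0$ is simple or elliptic.*

*Proof.* Take normal coordinates with $x_0=0$ and suppose $\nabla\bar y(0)=0$. By (2.5), $|\bar y(x)|\le C|x|^{1+\theta}$. If $n=2$, then $\{|\bar y|\le t\}$ contains an arc of length $C^{-1}t^{1/(1+\theta)}$ around $x_0$, which is a contradiction. Let $n=3$.

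*Step 1: expansion.* With $f=(\alpha-\bar u)\bar y$ we have

$$\bar y(x)=F(x)+\int_\Gamma\hat G(x,\xi)f(\xi)\,d\xi,$$

where $AF=-a(\cdot,\bar y)$ and $\partial_{\nu_A}F+\alpha F=g$. Schauder theory gives $F\in C^{2,\theta}(\bar\Omega)$.

Replace $\hat G(\cdot,\xi)$ by its second-order Taylor polynomial at $0$. The resulting integrals converge, by (2.7) and $|f(\xi)|\le C|\xi|^{1+\theta}$. The error is bounded by a constant times

$$|x|^3\int_{|\xi|\ge2|x|}|\xi|^{\theta-3}\,d\xi+\int_{|\xi|<2|x|}\Big(\frac{|\xi|^{1+\theta}}{|x-\xi|}+\sum_{j=0}^2|x|^j|\xi|^{\theta-j}\Big)d\xi\le C|x|^{2+\theta}.$$

Hence (4.1) holds with some symmetric matrix $H$.

*Step 2: $H$ is invertible.* Otherwise $|\bar y|\le C(x_1^2+|x|^{2+\theta})$ after a rotation. Then $U\cap\{|\bar y|\le t\}$ contains a rectangle of area $C^{-1}t^{1/2+1/(2+\theta)}$. The exponent is less than one, which is a contradiction.

*Step 3: $H$ is definite.* Let $x$ be any zero of $\bar y$ near $0$. Then $|f(\xi)|\le C|\xi-x|$ by (2.5). The argument of Step 1 with first-order Taylor polynomials yields

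$$\nabla\bar y(x)=\nabla F(x)+\int_\Gamma\nabla_x\hat G(x,\xi)f(\xi)\,d\xi.$$

Subtracting the same formula at $0$, we find

$$|\nabla\bar y(x)|\le C|x|+C\int_{|\xi|<2|x|}\Big(\frac1{|x-\xi|}+\frac1{|\xi|}\Big)d\xi+C|x|\int_{|\xi|\ge2|x|}|\xi|^{\theta-2}\,d\xi\le C|x|.$$

Suppose that $H$ is indefinite. Then each circle $|x|=r$ with $r<r_0$ contains a zero of $\bar y$. The length $L(r,t)$ of the part of this circle where $|\bar y|\le t$ therefore satisfies $\liminf_{t\to0}L(r,t)/t\ge(Cr)^{-1}$. By Fatou's lemma,

$$\liminf_{t\to0}\frac{|U\cap\{|\bar y|\le t\}|}t\ge\frac1C\int_0^{r_0}\frac{dr}r=\infty,$$

which is again a contradiction. $\square$

## 5. Second-order optimality conditions

We first explain why a condition different from that of [1] is needed.

**Remark 5.1.** The condition [1, (5.1)] can hold only if $\bar y\bar\varphi\ge0$ on $\Gamma$. Indeed, suppose $\bar y(x_0)\bar\varphi(x_0)<0$ and let $v=\chi_{\Gamma\cap B_r(x_0)}$. For small $r$, this direction lies in the cone $C^\tau_{0,\bar u}$ of [1]. Positivity and coercivity give

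$$J_0''(\bar u)v^2=\int_\Omega\bar k\,(S_{\bar u}(v\bar y))^2+2\int_\Gamma v\bar\varphi\,S_{\bar u}(v\bar y)\le C\|v\|_{L^1(\Gamma)}^2-C^{-1}\|v\|_{H^{-1/2}(\Gamma)}^2.$$

This is negative for small $r$, because Dirac measures do not belong to $H^{-1/2}(\Gamma)$.

Let $\bar u$ be stationary, and put $X=Z\cap\Sigma$. We consider the following properties.

**(T)** $\Sigma\ne\emptyset$, $\nabla\bar\varphi\ne0$ on $\Sigma$, and $\nabla\bar y,\nabla\bar\varphi$ are linearly independent at every point of $X$.

**(R)** Every point of $Z$ is simple or elliptic.

Under (T) the set $X$ is finite, and it is empty if $n=2$. So $\Sigma\setminus Z\neq\emptyset$, and (S) holds. Under (R), $Z$ splits into the compact manifold $Z_1$ of simple zeros and the finite set $Z_2$ of elliptic zeros. By Lemma 4.2 and compactness,

$$\text{(R)}\iff|\{|\bar y|\le t\}|\le Ct\quad\text{for some }C\text{ and all }t>0.\tag{5.1}$$

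If (T) and (R) hold, we define the finite measures

$$m=\frac{\lambda|\bar y|}{|\nabla\bar\varphi|}\mathcal H^{n-2}|_\Sigma,\qquad m^\pm=\frac{\lambda|\bar\varphi|}{|\nabla\bar y|}\mathcal H^{n-2}|_{Z_1}+\sum_{x\in Z_2,\ \pm H_x>0}\frac{2\pi\lambda|\bar\varphi(x)|}{\sqrt{\det H_x}}\,\delta_x.$$

With $w^\pm=\max(\pm w,0)$, we put

$$q(h)=\int h^2\,dm,\qquad q^*(w)=\int(w^+)^2\,dm^++\int(w^-)^2\,dm^-.$$

For $h\in L^2(m)$, let $z_h(x)=\int\bar G(x,\xi)h(\xi)\,dm(\xi)$. This is the linearized state with boundary source $hm$. It belongs to $L^2(\Omega)$ and is continuous on $\bar\Omega\setminus\Sigma$.

For $x\in Z$ and $\xi\in\Sigma$, we have $|\bar\varphi(x)|+|\bar y(\xi)|\le C|x-\xi|$ by (2.5). Hence (2.7) and the Cauchy–Schwarz inequality give

$$|\bar\varphi|\,z_h^2\le Cq(h)\quad\text{on }Z\setminus X.\tag{5.2}$$

Therefore

$$Q(h)=\int_\Omega\bar k\,z_h^2\,dx+q(h)-q^*(-z_h)$$

is finite and continuous on $L^2(m)$. If $Z_2=\emptyset$, it reads

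$$Q(h)=\int_\Omega\bar k\,z_h^2\,dx+\lambda\int_\Sigma\frac{|\bar y|}{|\nabla\bar\varphi|}h^2\,d\mathcal H^{n-2}-\lambda\int_Z\frac{|\bar\varphi|}{|\nabla\bar y|}z_h^2\,d\mathcal H^{n-2}.$$

Finally, let $\ell(v)=\int_\Gamma|v\bar y\bar\varphi|\,dx$. Then $\ell(u-\bar u)=J_0'(\bar u)(u-\bar u)$ for $u\in\mathbb K$. Recall that the topologies of $L^1(\Gamma)$ and $L^2(\Gamma)$ agree on $\mathbb K$.

**Theorem 5.2.** *Assume (A2), and let $\bar u$ be stationary and satisfy (T). If $\bar u$ is a local solution of $(\mathrm P_0)$ in the sense of $L^2(\Gamma)$, then (R) holds and $Q\ge0$ on $L^2(m)$. Moreover, the following are equivalent:*

1. *(R) holds and $Q(h)>0$ for all $h\in L^2(m)\setminus\{0\}$.*
2. *For some $\kappa>0$, $J_0(u)\ge J_0(\bar u)+\kappa\,\ell(u-\bar u)$ for all $u\in\mathbb K$ near $\bar u$ in $L^2(\Gamma)$.*
3. *For some $\kappa>0$, $J_0(u)\ge J_0(\bar u)+\kappa\|y_u-\bar y\|_{L^2(\Omega)}^2$ for all $u\in\mathbb K$ near $\bar u$ in $L^2(\Gamma)$.*

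The next theorem is a converse of Theorem 4.1. For $\varepsilon>0$, let $J_0^\varepsilon$ be the cost functional with target $y_d^\varepsilon=\bar y+\varepsilon(y_d-\bar y)$. The control $\bar u$ is stationary for all these targets, with adjoint state $\varepsilon\bar\varphi$.

**Theorem 5.3.** *Assume (A2), and let $\bar u$ be stationary and satisfy (T). If (R) fails, then there is no $\varepsilon>0$ for which $\bar u$ is a local minimizer of $J_0^\varepsilon$ on $\mathbb K$, even in the sense of $L^\infty(\Gamma)$. If (R) holds, then for all sufficiently small $\varepsilon>0$*

$$J_0^\varepsilon(u)\ge J_0^\varepsilon(\bar u)+\frac\varepsilon2\,\ell(u-\bar u)\qquad\forall u\in\mathbb K,$$

*and $\bar u$ is the unique global minimizer.*

The proofs need two lemmas, in which (T) and (R) are assumed. Put

$$\rho=|\bar y|+|\bar\varphi|,\qquad\psi=|\bar y\bar\varphi|\rho^{1/2},\qquad[v]=\Big(\int_\Gamma|v|\psi\,dx\Big)^{1/2}\le C\ell(v)^{1/2}.$$

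**Lemma 5.4.** *For $\varepsilon>0$ and $|v|,|v_1|,|v_2|\le\lambda$, we have*

$$\int_{\{\psi\le\varepsilon\}}\rho\,dx+\int_{\{|\bar y\bar\varphi|\le\varepsilon\}}\rho^{1/2}\,dx\le C\varepsilon,\qquad\|v\rho\|_{L^1(\Gamma)}\le C[v],\tag{5.3}$$

$$I(v_1,v_2):=\iint_{\Gamma\times\Gamma}\hat G(x,\xi)\,|v_1\bar\varphi|(x)\,|v_2\bar y|(\xi)\,d\xi\,dx\le C[v_1][v_2].\tag{5.4}$$

*For $r\le1$, the contribution of $\{|x-\xi|<r\}$ to $I(v,v)$ is at most $Cr^{1/8}\ell(v)$.*

*Proof.* Outside a neighborhood of $X$, the function $\rho$ is bounded below. There both sets in (5.3) lie in $\{\min(|\bar y|,|\bar\varphi|)\le C\varepsilon\}$, which has measure $O(\varepsilon)$ by (T) and (5.1).

Near a point of $X$ we use the coordinates $(x_1,x_2)=(Y,\Phi)$. In the sector $|x_2|\le|x_1|$, the function $\rho$ is comparable to $|x_1|$. Integrating first in $x_2$ bounds both integrals by $C\varepsilon\int|x_1|^{-1/2}dx_1\le C\varepsilon$. The other sector is symmetric. This proves the first estimate. It implies $\|v\rho\|_{L^1(\Gamma)}\le C\varepsilon+C\varepsilon^{-1}[v]^2$, and the second follows by minimizing over $\varepsilon$.

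Next we claim that

$$|\bar\varphi(x)|\int_{\{\psi\le\varepsilon\}}\hat G(x,\xi)|\bar y(\xi)|\,d\xi\le C\varepsilon\qquad\forall x\in\Gamma,\ \varepsilon>0.$$

Where $|\Phi(\xi)|\ge|\Phi(x)|/2$, we have $|\bar\varphi(x)\bar y(\xi)|\le C\varepsilon\rho(\xi)^{-1/2}$. The integral of $\hat G(x,\cdot)\rho^{-1/2}$ is bounded uniformly in $x$, since $\rho$ vanishes only on $X$ and only to first order. For the remaining $\xi$ we have $|\Phi(x)|\le C|x-\xi|$. Hence $|\bar\varphi(x)|\hat G(x,\xi)\le C$, and (5.3) applies.

The claim also holds with $\bar y$ and $\bar\varphi$ exchanged. Splitting $\Gamma\times\Gamma$ into $\{\psi(\xi)\le\tau\psi(x)\}$ and its complement gives

$$I(v_1,v_2)\le C\tau[v_1]^2+C\tau^{-1}[v_2]^2\qquad\forall\tau>0.$$

This proves (5.4).

Finally, let $|x-\xi|<r$ and $\delta=r^{1/4}$. By (2.7), $\int_{|x-\xi|<r}\hat G\,d\xi\le Cr^{1/2}$. So the pairs with $|\bar y(x)|\ge\delta$ or $|\bar\varphi(\xi)|\ge\delta$ contribute at most $Cr^{1/2}\delta^{-1}\ell(v)$. For all other pairs, $\rho(x)$ and $\rho(\xi)$ are at most $C\delta$. By (5.4), applied to $v\chi_{\{\rho\le C\delta\}}$, they contribute at most $C\delta^{1/2}\ell(v)$. $\square$

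For $u\in\mathbb K$, define the quadratic form

$$R_u(v)=\int_\Gamma v\bar\varphi\,S_u(v\bar y)\,dx+\frac12\int_\Omega k_u\,(S_u(v\bar y))^2\,dx.$$

Lemmas 2.1, 2.2 and 5.4 give, for $|v_1|,|v_2|\le\lambda$,

$$J_0(u)-J_0(\bar u)=\ell(u-\bar u)+R_u(u-\bar u),\qquad\|y_u-\bar y\|_{L^2(\Omega)}\le C[u-\bar u],\tag{5.5}$$

$$|R_u(v_1+v_2)-R_u(v_2)|\le C[v_1]\big([v_1]+[v_2]\big).\tag{5.6}$$

In particular, $|J_0(u)-J_0(\bar u)|\le C\ell(u-\bar u)$. Using the last statement of Lemma 5.4 near the diagonal, and (2.8) with (5.3) for all other terms, we also get

$$|R_u(v)-R_{\bar u}(v)|\le o(1)\,\ell(v)\quad\text{as }u\to\bar u\text{ in }L^1(\Gamma),\text{ uniformly for }|v|\le\lambda.\tag{5.7}$$

**Lemma 5.5.** *Let $u_k=\bar u+v_k\in\mathbb K$ converge to $\bar u$ in $L^1(\Gamma)$, and let $0<t_k\to0$ with $\ell(v_k)\le Ct_k^2$. Along a subsequence, $f_k=-v_k\bar y/t_k$ and $f_k^*=-v_k\bar\varphi/t_k$ converge weakly-$\ast$ to measures $f$ and $f^*$, concentrated on $\Sigma\setminus X$ and $Z\setminus X$, respectively. With $z=\int\bar G(\cdot,\xi)\,df(\xi)$, we have*

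$$\frac{y_{u_k}-\bar y}{t_k}\to z\ \text{ in }L^2(\Omega),\qquad\frac{R_{u_k}(v_k)}{t_k^2}\to\int z\,df^*+\frac12\int_\Omega\bar kz^2\,dx.$$

*Proof.* Both sequences are bounded in $L^1(\Gamma)$ by (5.3). The mass of $|f_k|$ on $\{|\bar\varphi|>Mt_k\}$ is at most $C/M$. Its mass on $\{|\bar\varphi|\le Mt_k,\ |\bar y|<\delta\}$ is at most $CM\delta$. Taking $M=\delta^{-1/2}$, we see that the open set $\{|\bar y|<\delta\}\cup\{|\bar\varphi|>\delta\}$ has $|f|$-measure at most $C\delta^{1/2}$. So $f$ is concentrated on $\Sigma\setminus X$. The argument for $f^*$ is symmetric, by (5.1).

The convergence of the states and of the integral over $\Omega$ follows from (2.8). The boundary term equals $\iint G_{u_k}(x,\xi)f_k^*(x)f_k(\xi)$. Insert a continuous cutoff that vanishes near the diagonal and equals one for $|x-\xi|\ge r$. By Lemma 5.4, this changes the term by at most $Cr^{1/8}$. With the cutoff, we can let $k\to\infty$ by (2.8).

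By (5.4) and lower semicontinuity, $\bar G$ is integrable off the diagonal with respect to $|f^*|\otimes|f|$. The diagonal is a null set for this measure. Letting $r\to0$ completes the proof. $\square$

*Proof of Theorem 5.2.* If $\bar u$ is a local solution, then (R) holds by Theorem 4.1 and (T). So we may assume (R) throughout. The implication 2 ⇒ 3 follows from (5.5).

*Step 1: thin layers.* Let $h\in C_c(\Sigma\setminus X)$ and $w\in C_c(Z\setminus X)$. Extend them to continuous functions on $\Gamma$ with disjoint supports, and put

$$E_t=\{|\bar\varphi|<t\,h\operatorname{sgn}\bar\varphi\},\qquad E_t^*=\{|\bar y|<t\,w\operatorname{sgn}\bar y\}.$$

These sets have measure $O(t)$. We use $\Phi$ as a coordinate near $\Sigma$ and $Y$ as a coordinate near $Z_1$. Near $Z_2$ we use (4.1) and the fact that $\{\frac12|Hx\cdot x|<t\}$ has area $2\pi t/\sqrt{\det H}$. As $t\to0$, we find

$$\begin{aligned}\frac\lambda t|\bar y|(\operatorname{sgn}\bar\varphi)\chi_{E_t}&\overset*\rightharpoonup hm,&\frac\lambda{t^2}\int_{E_t}|\bar y\bar\varphi|&\to\frac12q(h),\\ \frac\lambda t|\bar\varphi|(\operatorname{sgn}\bar y)\chi_{E_t^*}&\overset*\rightharpoonup w^+m^+-w^-m^-,\quad&\frac\lambda{t^2}\int_{E_t^*}|\bar y\bar\varphi|&\to\frac12q^*(w).\end{aligned}\tag{5.8}$$

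*Step 2: necessity.* Suppose that the inequality in 3 holds with some $\kappa\ge0$. Let $u_t$ be obtained from $\bar u$ by exchanging $\alpha$ and $\beta$ on $E_t\cup E_t^*$. By (2.1), every $v\in\mathbb K-\bar u$ satisfies

$$-v\bar y=|v\bar y|\operatorname{sgn}\bar\varphi,\qquad-v\bar\varphi=|v\bar\varphi|\operatorname{sgn}\bar y\quad\text{a.e.}\tag{5.9}$$

Also $\int_{E_t^*}|\bar y|+\int_{E_t}|\bar\varphi|=O(t^2)$. So Lemma 5.5 applies with the limit measures in (5.8). Dividing the growth inequality by $t^2$ and letting $t\to0$, we get

$$\frac12q(h)+\frac12q^*(w)+\int z_hw^+dm^+-\int z_hw^-dm^-+\frac12\int_\Omega\bar kz_h^2\ge\kappa\|z_h\|_{L^2(\Omega)}^2.$$

By density and (5.2), this holds for all $h\in L^2(m)$ and $w\in L^2(m^++m^-)$. The choice $w=-z_h$ gives $Q(h)\ge2\kappa\|z_h\|_{L^2(\Omega)}^2$. With $\kappa=0$, this is the necessary condition.

To obtain 3 ⇒ 1, it remains to show that $z_h=0$ implies $h=0$. For $\zeta$ as in (2.6), Green's representation of $\omega\zeta$ gives

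$$\int\omega\zeta h\,dm=\int_\Omega z_h\,(A+a'(x,\bar y))(\omega\zeta)\,dx=0.$$

The traces of the functions $\omega\zeta$ are dense in $C(\Gamma)$, so $h=0$.

*Step 3: 1 ⇒ 2.* Otherwise there are $u_k=\bar u+v_k\to\bar u$ in $\mathbb K$ with $J_0(u_k)-J_0(\bar u)<\ell(v_k)/k$. Apply Lemma 5.5 with $t_k=\ell(v_k)^{1/2}>0$. By (5.5),

$$1+\int z\,df^*+\frac12\int_\Omega\bar kz^2\le0.\tag{5.10}$$

Let $h$ and $w$ be as in Step 1. By (5.9),

$$f_kh-t_k^{-2}|v_k\bar y\bar\varphi|=t_k^{-2}|v_k|\,|\bar y|\,(t_kh\operatorname{sgn}\bar\varphi-|\bar\varphi|).$$

The right-hand side does not decrease if $|v_k|$ is replaced by $\lambda\chi_{E_{t_k}}$. We integrate this over the support of $h$, and the analogous inequality for $f_k^*w$ over the support of $w$. The supports are disjoint, so (5.8) yields

$$\int h\,df+\int w\,df^*\le1+\frac12q(h)+\frac12q^*(w).\tag{5.11}$$

By the Riesz theorem, $f=h_0m$ with $h_0\in L^2(m)$, and $f^*$ has a density in $L^2(m^++m^-)$. Hence $z=z_{h_0}$, and (5.11) extends to all $h$ and $w$ in these spaces.

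Take $h=h_0$ and $w=-z$, and combine with (5.10). This gives $Q(h_0)\le0$. Therefore $h_0=0$ and $z=0$, which contradicts (5.10). $\square$

*Proof of Theorem 5.3.* The first statement follows from Theorem 4.1 and (T). For the second, observe that

$$J_0^\varepsilon(u)-J_0^\varepsilon(\bar u)=\varepsilon\big(J_0(u)-J_0(\bar u)\big)+\frac{1-\varepsilon}2\|y_u-\bar y\|_{L^2(\Omega)}^2.$$

So it suffices to find $k$ such that

$$J_0(u)-J_0(\bar u)+k\|y_u-\bar y\|_{L^2(\Omega)}^2\ge\tfrac12\ell(u-\bar u)\qquad\forall u\in\mathbb K.$$

Suppose that for each $k$ this fails at $u_k=\bar u+v_k$, and put $t_k^2=\ell(v_k)$. Then $\|y_{u_k}-\bar y\|_{L^2(\Omega)}^2\le Ct_k^2/k\to0$.

Every weak limit $u$ of $(u_k)$ has the state $\bar y$. Hence $(u-\bar u)\bar y=0$ on $\Gamma$, and $u=\bar u$. Since $\bar u$ is bang-bang, the convergence is strong in $L^1(\Gamma)$.

In Lemma 5.5 we now have $z=0$ in $\Omega$, and by continuity also on $Z\setminus X$. Thus $(J_0(u_k)-J_0(\bar u))/t_k^2\to1$, whereas this quotient is less than $\frac12$. $\square$

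## 6. Convergence rates for $\gamma\searrow0$

If (T) holds, we put

$$\Theta=\sum_{x\in X}\frac1{|\nabla\bar y(x)\wedge\nabla\bar\varphi(x)|}.$$

The denominator is the area of the parallelogram spanned by the two tangential gradients. Thus $\Theta>0$ exactly when $X\ne\emptyset$.

**Lemma 6.1.** *Under (A2), (T) and (R), as $\varepsilon\to0$,*

$$|\{0<\pm\bar y\bar\varphi<\varepsilon\}|=2\Theta\,\varepsilon|\log\varepsilon|+O(\varepsilon).$$

*Proof.* The part outside a neighborhood of $X$ has measure $O(\varepsilon)$, as in Lemma 5.4. Near $x_0\in X$, use the $C^{1,\theta}$ coordinates $(x_1,x_2)=\omega(x_0)(Y,\Phi)$ on a small square. Then $\bar y\bar\varphi=x_1x_2(1+O(|x|^\theta))$. The surface element is $(j+O(|x|^\theta))\,dx$, where $j=|\nabla\bar y(x_0)\wedge\nabla\bar\varphi(x_0)|^{-1}$.

Consider the triangle $0<x_2<x_1<r$. The part with $x_1<2\sqrt\varepsilon$ has measure $O(\varepsilon)$. The rest contributes

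$$\int_{2\sqrt\varepsilon}^r\frac{j\varepsilon}{x_1}\big(1+O(x_1^\theta)\big)\,dx_1=\frac j2\,\varepsilon|\log\varepsilon|+O(\varepsilon).$$

For each sign there are four such triangles. $\square$

**Theorem 6.2.** *Assume (A2). Let $\bar u$ be stationary and satisfy (T) and the equivalent conditions of Theorem 5.2. Let $u_\gamma$ minimize $J_\gamma$ over $\mathbb K\cap B$, where $B$ is a closed $L^2(\Gamma)$-ball around $\bar u$ on which condition 2 holds. Then $u_\gamma$ is a local solution of $(\mathrm P_\gamma)$ for small $\gamma$, and*

$$\|y_{u_\gamma}-\bar y\|_{L^2(\Omega)}=O(\gamma),\qquad\|u_\gamma-\bar u\|_{L^1(\Gamma)}=(\beta^2-\alpha^2)\,\Theta\,\gamma|\log\gamma|+O(\gamma|\log\gamma|^{1/2}).$$

*If $X=\emptyset$, then $\|u_\gamma-\bar u\|_{L^1(\Gamma)}=O(\gamma)$.*

*Proof.* Let $v=u_\gamma-\bar u$. From $J_\gamma(u_\gamma)\le J_\gamma(\bar u)$ we get $\ell(v)\le C\gamma$. So $u_\gamma\to\bar u$, and $u_\gamma$ is a local solution for small $\gamma$. We compare it with

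$$\tilde u=\operatorname{proj}_{[\alpha,\beta]}(\bar y\bar\varphi/\gamma),\qquad\tilde v=\tilde u-\bar u.$$

Let $M=\max(\beta,4\beta/\kappa)$ and $W=\{|\bar y\bar\varphi|\le M\gamma\}$. Put $v_1=v\chi_W$ and $v_2=v-v_1$. The function $\tilde v$ vanishes outside $W$, so $\tilde u\in B$ for small $\gamma$. By (5.3),

$$[v_1]^2+[\tilde v]^2\le2\lambda M\gamma\int_W\rho^{1/2}\le C\gamma^2.$$

Hence $J_0(\tilde u)-J_0(\bar u)\le\ell(\tilde v)+C\gamma^2$ by (5.5) and (5.6).

The control $\bar u+v_2$ lies in $\mathbb K\cap B$, so $\ell(v_2)+R_{\bar u+v_2}(v_2)\ge\kappa\ell(v_2)$. With (5.5)–(5.7), we obtain for small $\gamma$

$$\begin{aligned}J_0(u_\gamma)-J_0(\bar u)&\ge\ell(v_1)+(\kappa-o(1))\ell(v_2)-C\gamma\big(\gamma+\ell(v_2)^{1/2}\big)\\&\ge\ell(v_1)+\frac\kappa2\ell(v_2)-C\gamma^2.\end{aligned}$$

Outside $W$ we have $\frac\gamma2|u_\gamma^2-\tilde u^2|\le\gamma\beta|v_2|\le\frac\kappa4|v_2\bar y\bar\varphi|$. On $W$ we use that $\tilde u(x)$ minimizes the strongly convex function $s\mapsto-\bar y\bar\varphi\,(s-\bar u)+\frac\gamma2s^2$ over $[\alpha,\beta]$. Altogether,

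$$0\ge J_\gamma(u_\gamma)-J_\gamma(\tilde u)\ge\frac\kappa4\ell(v_2)+\frac\gamma2\|u_\gamma-\tilde u\|_{L^2(W)}^2-C\gamma^2.$$

It follows that $[v]\le C\gamma$, and (5.5) gives the estimate for the states. It also follows that

$$\|u_\gamma-\tilde u\|_{L^1(\Gamma)}\le\frac{\ell(v_2)}{M\gamma}+|W|^{1/2}\|u_\gamma-\tilde u\|_{L^2(W)}\le C\gamma\,(1+\Theta|\log\gamma|)^{1/2}.$$

Finally, Lemma 6.1 gives

$$\|\tilde v\|_{L^1(\Gamma)}=\int_\alpha^\beta|\{0<\bar y\bar\varphi<\gamma s\}|\,ds=(\beta^2-\alpha^2)\Theta\,\gamma|\log\gamma|+O(\gamma).\qquad\square$$

Crossing points also determine the order of growth in $L^1$.

**Corollary 6.3.** *Under the assumptions of Theorem 6.2, let $X\neq\emptyset$. Then (1.3) fails for $\sigma=1$, and for small $t>0$*

$$\frac{t^2}{C|\log t|}\le\inf\big\{J_0(u)-J_0(\bar u):u\in\mathbb K,\ \|u-\bar u\|_{L^1(\Gamma)}=t\big\}\le\frac{Ct^2}{|\log t|}.$$

*Proof.* The first claim is Lemma 6.1. Let $\varepsilon=Mt/|\log t|$. By the same lemma, $W=\{|\bar y\bar\varphi|<\varepsilon\}$ has measure $(4\Theta M+o(1))t$.

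If $M$ is small, then $\lambda|W|\le t/2$. Hence $\ell(u-\bar u)\ge\varepsilon t/2$ for every competitor, and condition 2 of Theorem 5.2 gives the lower bound.

If $M$ is large, we can exchange $\alpha$ and $\beta$ on a subset of $W$ of measure $t/\lambda$. The resulting control satisfies $J_0(u)-J_0(\bar u)\le C\ell(u-\bar u)\le C\varepsilon t$. $\square$

We now show that this situation occurs, and that it survives small perturbations of the data.

**Theorem 6.4.** *Let $n=3$, let $\Omega$, $A$ and $p$ be as in (A2), and let $0<\alpha<\beta$ be arbitrary. Consider $a(x,y)=-b(x)$. There is a nonempty open set of data*

$$(b,g,y_d)\in C^{0,1}(\bar\Omega)\times C^{1,\theta}(\Gamma)\times L^p(\Omega)$$

*for which every global solution of $(\mathrm P_0)$ satisfies (T), the equivalent conditions of Theorem 5.2, and $X\ne\emptyset$. In particular, Theorem 6.2 and Corollary 6.3 apply to it with $\Theta>0$.*

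*Proof.* Call a pair of functions in $C^1(\Gamma)$ *crossing* if zero is a regular value of both, and their zero sets intersect, with all intersections transversal. This is an open property in $C^1(\Gamma)^2$.

*Step 1: a stationary control.* Choose $Y^0,\Phi\in C^\infty(\bar\Omega)$ with vanishing conormal derivatives and crossing traces. For example, the zero sets can be two small overlapping circles in a chart. Put

$$u^0=\frac{\alpha+\beta}2+\frac\lambda2\operatorname{sgn}(Y^0\Phi),\qquad y^0=\omega_{u^0}Y^0,\qquad b^0=Ay^0.$$

By (2.6), $b^0\in L^p(\Omega)$. Take smooth $b_k\to b^0$ in $L^p(\Omega)$. The strongly monotone problem

$$Ay=b_k\ \text{ in }\Omega,\qquad\partial_{\nu_A}y+\frac{\alpha+\beta}2y+\frac\lambda2|y|\operatorname{sgn}\Phi=0\ \text{ on }\Gamma$$

has a unique solution $y_k$, and $y_k\to y^0$ in $H^1(\Omega)$.

For the data $b=b_k$ and $g=0$, this is the state of the control $u_k=\frac{\alpha+\beta}2+\frac\lambda2\operatorname{sgn}(y_k\Phi)$. These controls converge to $u^0$ in $L^1(\Gamma)$. By Lemma 2.3, $y_k/\omega_{u_k}\to Y^0$ in $C^1(\bar\Omega)$.

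Fix $k$ so large that $(y_k/\omega_{u_k},\Phi)$ is crossing, and let $y_d=y_k-A(\omega_{u_k}\Phi)$. By (2.6), $\bar u=u_k$ is stationary with adjoint state $\omega_{u_k}\Phi$. It satisfies (T) and (R).

*Step 2: a global solution.* Replace $y_d$ by $y_d^\varepsilon$ with small $\varepsilon$. By Theorem 5.3, $\bar u$ becomes the unique global solution and satisfies the conditions of Theorem 5.2.

*Step 3: perturbation.* Take any sequence of data converging to these data, and any corresponding global solutions $\bar u_i$. We mark the associated objects by the index $i$. By uniqueness, $\bar u_i\rightharpoonup\bar u$. The convergence is strong in $L^1(\Gamma)$ since $\bar u$ is bang-bang.

By Lemma 2.3, the pairs $(Y_i,\Phi_i)$ converge in $C^1$. So they are crossing for large $i$, which gives (T), (R) and $X_i\neq\emptyset$. Moreover, $Z_i\to Z$ and $\Sigma_i\to\Sigma$ as $C^1$ curves, and $m_i\overset*\rightharpoonup m$.

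Suppose that, along a subsequence, $q_i(h_i)=1$ and $Q_i(h_i)\le0$. For continuous $\zeta$ we have $|\int\zeta h_i\,dm_i|^2\le q_i(\zeta)\to q(\zeta)$. So we may assume $h_im_i\overset*\rightharpoonup hm$ with $q(h)\le1$.

By (2.8), the associated linearized states $z_i$ converge to $z_h$ in $L^2(\Omega)$ and locally uniformly off $\Sigma$. The constant in (5.2) is uniform in $i$. Hence the integrands of $q_i^*(-z_i)$ with respect to arc length are uniformly bounded, and $q_i^*(-z_i)\to q^*(-z_h)$. Since $\bar k=1$ here, we obtain

$$Q(h)\le\|z_h\|_{L^2(\Omega)}^2+1-q^*(-z_h)\le0.$$

This forces $h=0$, and then the second inequality is false. Hence $Q_i>0$ on $L^2(m_i)\setminus\{0\}$ for all large $i$. $\square$

## 7. Extension to distributed controls

Finally, let $u\in L^\infty(\Omega)$ with $\alpha\le u\le\beta$, let the control cost be $\frac\gamma2\|u\|_{L^2(\Omega)}^2$, and let the state equation be

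$$Ay+a(x,y)+uy=0\ \text{ in }\Omega,\qquad\partial_{\nu_A}y=g\ \text{ on }\Gamma.$$

Nodal sets, sublevel sets and norms of controls are now taken in $\Omega$.

**Theorem 7.1.** *For the distributed problem, the following hold.*

1. *Theorem 3.1 and Corollary 3.3 remain valid for $n\in\{2,3\}$.*
2. *If $n=2$ and (A2) holds, Theorem 4.1 remains valid in the form stated for a two-dimensional boundary.*
3. *If $n=2$, (A2) holds, and the requirement that $\bar y\bar\varphi$ has no zero on $\Gamma$ is added to (T), then the same is true of Theorems 5.2, 5.3, 6.2, 6.4 and Corollary 6.3. The measure $\mathcal H^{n-2}$ is replaced by arc length.*

*Proof.* Let $S_{c,u}f$ now solve $Az+(c+u)z=f$ with $\partial_{\nu_A}z=0$. Estimates (2.2) and (2.3) and Lemma 2.2 hold with $\Omega$ in place of $\Gamma$, by the same proofs. The vector field $V$ is not needed. Under (A2), the $W^{2,p}$ estimate replaces Lemma 2.3 and gives (2.5) with $\omega\equiv1$. The proofs of Theorem 3.1 and Corollary 3.3 use nothing else.

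For $n=2$, the Green function $\hat G$ of $A+\alpha$ has a logarithmic singularity. So (2.8) holds on $\bar\Omega\times\bar\Omega$, and $|\nabla_x^j\hat G|\le C|x-\xi|^{-1-j}$. These are the properties of the kernel that were used on a two-dimensional boundary in sections 4–6. The added requirement makes $Z$ and $\Sigma$ compact subsets of $\Omega$, so all local computations are unchanged.

In Step 1 of the proof of Theorem 6.4, choose $Y^0$ and $\Phi$ without zeros on $\Gamma$, and move the monotone term from the boundary condition into the equation. Then take $b^0=AY^0+u^0Y^0$ and $y_d=y_k-A\Phi-u_k\Phi$. $\square$

## References

[1] E. Casas and D. Wachsmuth. Second order optimality conditions for bang-bang bilinear control problems. Preprint.

[2] E. Casas, D. Wachsmuth, and G. Wachsmuth. Sufficient second-order conditions for bang-bang control problems. *SIAM J. Control Optim.*, 55:3066–3090, 2017.

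[3] E. Casas, D. Wachsmuth, and G. Wachsmuth. Second-order analysis and numerical approximation for bang-bang bilinear control problems. *SIAM J. Control Optim.*, 56:4203–4227, 2018.

[4] S. Chanillo, C. E. Kenig, and T. To. Regularity of the minimizers in the composite membrane problem in $\mathbb R^2$. *J. Funct. Anal.*, 255:2299–2320, 2008.

[5] C. Christof, C. Clason, C. Meyer, and S. Walther. Optimal control of a non-smooth semilinear elliptic equation. *Math. Control Relat. Fields*, 8:247–276, 2018.

[6] C. Christof and G. Wachsmuth. No-gap second-order conditions via a directional curvature functional. *SIAM J. Optim.*, 28:2097–2130, 2018.

[7] C. Clason, V. H. Nhu, and A. Rösch. Numerical analysis of a nonsmooth quasilinear elliptic control problem: I. Explicit second-order optimality conditions. arXiv:2203.16865.

[8] K. Deckelnick and M. Hinze. A note on the approximation of elliptic control problems with bang-bang controls. *Comput. Optim. Appl.*, 51:931–939, 2012.

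[9] L. Ferreri, I. Mazari-Fouquer, and R. Prunier. Unstable free boundary problems in optimal control theory: existence and regularity. arXiv:2605.00694.

[10] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[11] Ju. P. Krasovskiĭ. Isolation of singularities of the Green's function. *Math. USSR-Izv.*, 1:935–966, 1967.

[12] G. M. Lieberman. *Oblique Derivative Problems for Elliptic Equations*. World Scientific, 2013.

[13] I. Mazari and Y. Privat. Qualitative analysis of optimisation problems with respect to non-constant Robin coefficients. arXiv:2110.05930.

[14] R. Monneau and G. S. Weiss. An unstable elliptic free boundary problem arising in solid combustion. *Duke Math. J.*, 136:321–341, 2007.

[15] V. H. Nhu and P. Q. Sang. Optimality conditions and Lipschitz stability for non-smooth semilinear elliptic optimal control problems with sparse controls. arXiv:2209.04292.

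[16] F. Pörner and D. Wachsmuth. Tikhonov regularization of optimal control problems governed by semi-linear partial differential equations. *Math. Control Relat. Fields*, 8:315–335, 2018.

[17] D. Wachsmuth and G. Wachsmuth. Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$. *J. Nonsmooth Anal. Optim.*, 3, 2022.

[18] G. Wachsmuth and D. Wachsmuth. Convergence and regularization results for optimal control problems with sparsity functional. *ESAIM Control Optim. Calc. Var.*, 17:858–886, 2011.
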